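# Sharp Bounds on the Effect of Frame Dependency on Saturation Throughput of a Cognitive WLAN Overlaid on a WiMAX-TDD Network with I.I.D. Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the dependency between consecutive WiMAX frames can change the saturation throughput of a cognitive WLAN that transmits in the empty downlink slots. We assume that primary arrivals are i.i.d. over frames and that slots are filled in a fixed order. The packet sizes and contention times of the WLAN are independent of the primary traffic, have finite means, and are otherwise arbitrary. Let $\Lambda$ be the throughput, $\Lambda^\circ$ its value when frames are made independent with the same marginal law, and $u$ the probability that a frame has an empty slot. We prove
$$u\,\Lambda^\circ\le\Lambda\le\bigl(1+u(1-u)\bigr)\Lambda^\circ\le\tfrac54\Lambda^\circ .$$
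Within this class, the first two bounds are best possible for every $u\in(0,1)$. The dependency has no effect if no contention is longer than an uplink subframe. Vertical striping is the only filling order under which the dependency never helps. For a fixed arrival law of finite positive variance at critical load, the smallest ratio $\Lambda/\Lambda^\circ$ is of order $\sqrt u$, and it tends to zero as the buffer grows.

## 1 Introduction

An overlaid cognitive network lives on the resources that a primary network leaves unused. When the primary network is a WiMAX cell, these are the empty slots of its frames. Data that do not fit in one frame wait at the base station (BS) for the next, so the numbers of empty slots in consecutive frames are dependent. Carrying this dependency through an analysis is costly, since the state of the BS buffer must be tracked during every secondary transmission.

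Several works have evaluated a WLAN in this setting. In [2] a first model for the saturation throughput was given. In [1] Rahimzadeh and Ashtiani built a more detailed model, in which a Markov chain for the BS buffer is embedded in a queueing network in order to capture the dependency. Their refinements together reduced the mismatch with simulation from above 18% to below 3%, but the share of the dependency was not isolated. In [3] the model was extended to uplink opportunities.

In queueing theory, the effect of fluctuations and dependence has been studied since Ross's conjectures [4]. In [5] and [6], supermodular ordering is used to show that positive dependence in the input increases the workload. The comparison in [6], with an independent sequence having the same marginals, is the closest to ours. In [7] and [8], constant rates are shown to maximize the throughput of certain deterministic flow models, while [9] shows that fluctuations are not always harmful. In [10] the ratio between correlated and independent models is bounded for classes of cost functions such as monotone submodular ones. These results do not cover a WLAN that alternates between a contention, which takes an amount of time, and a transmission, which takes a number of slots. For such a WLAN, even the sign of the effect turns out to depend on where the empty slots lie in the frame.

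In this paper we ask how wrong it can be to treat the frames of [1] as independent, and in which direction. To our knowledge this has not been determined before. Under i.i.d. primary arrivals and a fixed filling order, with secondary packet sizes and contention times independent of the primary traffic, our contributions are:

1. An exact identity for the error, and the bounds $u\le\Lambda/\Lambda^\circ\le1+u(1-u)$, both sharp over this class (Theorems 1 and 4).
2. A proof that only contentions longer than an uplink subframe contribute to the error (Theorem 2).
3. A characterization of vertical striping as the only filling order for which independence never underestimates the throughput (Theorem 3).
4. The order $\sqrt u$ of the smallest ratio for a fixed arrival law of finite positive variance at critical load (Theorem 5).

The bounds of Theorems 1 and 2 hold for every finite number of packets and need no decoupling approximation for the 802.11 backoff. We compare the two systems through the value function of one of them, a general device that we take from [11].

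Section 2 specifies the scenario. Section 3 collects the properties of the primary network, and Section 4 proves the results. Section 5 gives numerical consequences, and Section 6 concludes.

## 2 Cognitive Network Scenario

We use the scenario of [1] with more general traffic, and we resolve transmissions to whole columns of slots.

### 2.1 Primary Network

Frames $m=1,2,\dots$ have duration $T$. Each starts with a downlink (DL) subframe of $K$ columns of duration $\delta$. It ends with an uplink (UL) subframe of duration $T_{UL}=T-K\delta\ge0$, which the WLAN does not use. The DL subframe has $M$ slots, with at least one in each column.

A *striping* is a fixed order in which the BS fills the slots. We number the slots in the opposite order, so a frame with $e$ empty slots leaves slots $1,\dots,e$ empty. Let $\kappa(r)$ be the column of slot $r$. The striping is *vertical* if columns are filled from first to last, that is, if $\kappa$ is nonincreasing. Horizontal striping fills one row at a time, which gives $\kappa=(K,\dots,1,K,\dots,1,\dots)$.

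The data arriving for frame $m$ need $A_m$ slots. The $A_m$ are i.i.d. nonnegative integers with $P(A_1<M)>0$, and the BS buffer holds $N<\infty$ slots of data. In [1], $A_m$ is $S_P$ times a Poisson variable of mean $\lambda_p$, where $S_P$ is the primary packet size and $N$ is a multiple of $S_P$. We call this *Poisson traffic*.

### 2.2 Secondary Network

The $j$-th packet sent in the saturated WLAN needs $S_j\ge1$ slots. It is *released* when its contention finishes, and packet 1 is released at time 0. A packet takes the earliest $S_j$ empty slots in columns that start at or after its release. It ends when the last of these columns ends. Packet $j+1$ is released a *contention time* $G_j\ge0$ later. This time includes the ACK, backoff, collisions and RTS/CTS.

The sequence $(S_j,G_j)_{j\ge1}$ has finite means and is independent of $(A_m)$. Its law is otherwise arbitrary. This covers the 802.11 protocol of [1], where contention runs on a separate control channel and backoff counters are frozen during data transmission. Table 1 lists the main symbols.

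**Table 1. Description of symbols**

| Symbol | Description |
|---|---|
| $e_m,\ W_m$ | Empty slots in frame $m$, and backlog left after it |
| $f$ | Stationary law of $e_m$ |
| $f_k$ | Law of $e_k$ when $W_0=0$ |
| $u,\ u_k$ | $1-f(0)$ and $1-f_k(0)$ |
| $U(J)$ | $u_1+\dots+u_J$ |
| $L_n$ | Index of the frame in which packet $n$ ends |
| $\langle f,g\rangle$ | $\sum_e f(e)g(e)$ |

## 3 Analytical Model for Primary Network

Starting from $W_0=0$, the buffer evolves as
$$B_m=\min(N,\,W_{m-1}+A_m),\qquad e_m=(M-B_m)^+,\qquad W_m=(B_m-M)^+. \tag{1}$$
For Poisson traffic with $S_P$ dividing $M$, $(B_m)$ is the Markov chain of [1]. Call frame $m$ *open* if $e_m>0$, and *full* otherwise. A long enough run of frames with $A_m<M$ leads from any state to an open frame. Hence the stationary law is unique and $u>0$. We need three properties.

First, an open frame leaves no backlog, so the process *regenerates* there. Given the history up to an open frame $m$, the law of $e_{m+k}$ is $f_k$. By the renewal-reward theorem [12], the mean distance to the next open frame is $1/u$, and that frame has $e\ge1$ empty slots with probability $f(e)/u$.

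Second, (1) is monotone in $W_0$. Driving the empty chain and the stationary chain with the same arrivals gives
$$\langle f_k,g\rangle\ge\langle f,g\rangle\quad\text{for every nondecreasing } g. \tag{2}$$

Third, in the stationary chain $P(e_0>0,\ e_k=e)=uf_k(e)$. Therefore
$$f(e)\ge u f_k(e)\quad\text{for all } e \text{ and } k\ge1. \tag{3}$$

In the *independent model*, the $e_m$ are instead i.i.d. with law $f$, and everything else is unchanged. It has the same three properties with $f_k=f$. We mark its quantities by $\circ$. The saturation throughputs are
$$\Lambda=\liminf_{n\to\infty}\frac{n}{T\,EL_n},\qquad \Lambda^\circ=\liminf_{n\to\infty}\frac{n}{T\,EL_n^\circ}. \tag{4}$$

## 4 Analytical Model for Secondary Network

We first derive an identity for $EL_n-EL_n^\circ$. We then use it to bound the error and to find its sign, and finally we show that the bounds are sharp.

### 4.1 Proposed Representation of the Packet Transmission Process

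Fix $n$, write $L=L_n$, and condition on the sizes and contention times, so that they are deterministic. The resulting identity and bounds can afterwards be averaged over them.

Let $Z$ be the number of open frames among $1,\dots,L$. Each of these either carries secondary data or starts during a contention. Contention $j$ covers the starts of at most the first $J_j=\lceil G_j/T\rceil$ frames after the one in which packet $j$ ends. Thus $Z$ is a bounded stopping time for the regeneration cycles. Regeneration and Wald's identity give
$$EZ\le\sum_{j\le n}S_j+\sum_{j<n}U(J_j),\qquad EL=\frac{EZ}{u}. \tag{5}$$
The same holds in the independent model, with $U(J)=Ju$.

At the start of a frame, the WLAN has a state $(\xi,x)$. The *job* $\xi$ lists the slots still needed by the first unfinished packet, followed by all later contention times and sizes. The number $x\ge0$ is the time until that packet is released, and it is zero if the packet has already been released. A full frame does not change $\xi$.

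Let $v(\xi,x)$ be the expected number of frames that the **independent** model needs to finish from $(\xi,x)$. Put $v(\xi)=v(\xi,0)$, and let $v=0$ for the empty job. For a nonempty job, $v(\xi,x+T)=v(\xi,x)+1$.

Suppose that a frame with $e$ empty slots takes $(\xi,x)$ to $(\xi',x')$, where $\xi$ is nonempty. Define the *worth* of that frame by
$$w_\xi(e,x)=\begin{cases}v(\xi)-v(\xi',x'),&x<T,\\ 0,&x\ge T.\end{cases} \tag{6}$$
Then $w_\xi(0,x)=0$. By induction over the packets, adding empty slots or advancing the first release never delays the end of any packet. So $w_\xi$ is nonnegative, nondecreasing in $e$ and nonincreasing in $x$.

For $x<T$, conditioning on the first frame gives $v(\xi,x)=1+v(\xi)-\langle f,w_\xi(\cdot,x)\rangle$. Taking $x=0$, we obtain for every job
$$\langle f,w_\xi(\cdot,0)\rangle=1. \tag{7}$$
For real $x$, the worth lost through a late release is
$$\ell_\xi(e,x)=w_\xi(e,0)-w_\xi(e,x^+),\qquad 0\le\ell_\xi(e,x)\le w_\xi(e,0). \tag{8}$$
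The first-frame equation, (7) and the relation $v(\xi,x+T)=v(\xi,x)+1$ now give, for all $x\ge0$,
$$v(\xi,x)=v(\xi)+\sum_{k\ge1}\bigl\langle f,\ \ell_\xi(\cdot,\,x-(k-1)T)\bigr\rangle. \tag{9}$$

Next we follow the **true** system, whose state at the start of frame $m$ is $(\xi_m,x_m)$. Let $\mathcal C$ be the set of frames $m<L$ in which a packet ends and for which $x_{m+1}>0$. These are the frames from which a contention spills over, and all of them are open. For $m\in\mathcal C$ and $k\ge1$, put
$$\ell_{m,k}(e)=\ell_{\xi_{m+1}}\bigl(e,\ x_{m+1}-(k-1)T\bigr).$$
For every $m\le L$,
$$w_{\xi_m}(e_m,x_m)=v(\xi_m)-v(\xi_{m+1})-\mathbf 1\{m\in\mathcal C\}\sum_k\langle f,\ell_{m,k}\rangle. \tag{10}$$
Indeed, both sides vanish if $x_m\ge T$. If $x_m<T$ and $m\notin\mathcal C$, then $x_{m+1}=0$ or the job is finished, and (10) is (6). If $m\in\mathcal C$, it follows from (6) and (9).

Every frame that starts with $x>0$ is reached by exactly one contention spilling over from an earlier frame. Hence
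$$\sum_{m\le L}\ell_{\xi_m}(e_m,x_m)=\sum_{m\in\mathcal C}\sum_k\ell_{m,k}(e_{m+k}). \tag{11}$$
Summing (10) over $m$ and adding (11), we get the pathwise identity
$$\sum_{m\le L}w_{\xi_m}(e_m,0)=v(\xi_1)+\sum_{m\in\mathcal C}\sum_k\bigl[\ell_{m,k}(e_{m+k})-\langle f,\ell_{m,k}\rangle\bigr]. \tag{12}$$

Only open frames contribute to the left side. The event $\{Z\ge i\}$ and the job at the start of the $i$-th open frame are determined by the history up to the previous open frame. By regeneration and (7), the $i$-th open frame therefore contributes $P(Z\ge i)/u$ in expectation. So the left side of (12) has mean $EZ/u=EL$.

On the right side, $v(\xi_1)=EL^\circ$. The event $\{m\in\mathcal C\}$ and the functions $\ell_{m,k}$ are determined by the history up to frame $m$. Regeneration at $m$ gives
$$EL-EL^\circ=X-Y,\qquad X=E\sum_{m\in\mathcal C}\sum_k\langle f_k,\ell_{m,k}\rangle,\qquad Y=E\sum_{m\in\mathcal C}\sum_k\langle f,\ell_{m,k}\rangle. \tag{13}$$
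Moreover, $X$ is the mean of (11), which by (8) is at most the left side of (12). Thus
$$0\le X\le EL. \tag{14}$$

### 4.2 Derivation of the Throughput Bounds

**Theorem 1.** *In the scenario of Section 2, for every striping and every $n$,*
$$u\,EL_n\le EL_n^\circ\le\bigl(1+u(1-u)\bigr)EL_n .$$
*Consequently $u\Lambda^\circ\le\Lambda\le(1+u(1-u))\Lambda^\circ\le\frac54\Lambda^\circ$.*

*Proof.* By (3), $Y\ge uX$. With (14),
$$X-Y\le(1-u)X\le(1-u)EL, \tag{15}$$
and (13) gives the first inequality.

For the second, fix $m\in\mathcal C$. Put $g=w_{\xi_{m+1}}(\cdot,0)$ and $y_k=x_{m+1}-(k-1)T$. If $y_k\le0$, then $\ell_{m,k}=0$. If $y_k\ge T$, then $\ell_{m,k}=g$ is nondecreasing, so $\langle f-f_k,\ell_{m,k}\rangle\le0$ by (2). At most one $k$ has $0<y_k<T$, and for that $k$,
$$\langle f-f_k,\ell_{m,k}\rangle\le\langle f-uf_k,\ell_{m,k}\rangle\le\langle f-uf_k,g\rangle=1-u\langle f_k,g\rangle\le1-u.$$
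The first two steps use (8) and (3), and the last two use (7) and (2). Hence
$$Y-X\le(1-u)E|\mathcal C|. \tag{16}$$
Finally, $E|\mathcal C|\le EZ=u\,EL$. ∎

The same estimates show which contentions cause the error.

**Theorem 2.** *In the scenario of Section 2, for every striping and every $n$,*
$$-(1-u)\sum_{j<n}P(G_j>T_{UL})\ \le\ EL_n-EL_n^\circ\ \le\ \frac{1-u}{u}\sum_{j<n}E\left\lceil\frac{(G_j-T_{UL})^+}{T}\right\rceil .$$
*In particular, if $G_j\le T_{UL}$ for all $j$, then $\Lambda=\Lambda^\circ$, whatever the load and the buffer size.*

*Proof.* If contention $j$ spills over from frame $m$, then $0<x_{m+1}\le G_j-T_{UL}$. The lower bound follows from (16). Also, at most $\lceil(G_j-T_{UL})^+/T\rceil$ of the functions $\ell_{m,k}$ are nonzero. Each satisfies $\langle f_k,\ell_{m,k}\rangle\le1/u$ by (3), (7) and (8). The upper bound follows from the first inequality in (15). ∎

### 4.3 Effect of the Striping

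By (2) and (13), the dependency cannot help when the loss $\ell_\xi(e,x)$ is nondecreasing in $e$. The striping decides whether this is guaranteed.

**Theorem 3.** *Fix the frame structure and the striping. Then $\Lambda\le\Lambda^\circ$ holds for all arrival laws, buffer sizes and secondary sequences of Section 2 if and only if the striping is vertical. For any other striping, it fails for some arrival law and buffer size, with fixed-size packets and i.i.d. contention times.*

*Proof.* Suppose that the striping is vertical, and let $0\le x<T$. The slots in columns starting at or after $x$ are $1,\dots,r(x)$ for some $r(x)\ge0$. So $w_\xi(e,x)=w_\xi(\min(e,r(x)),0)$, and
$$\ell_\xi(e,x)=\bigl(w_\xi(e,0)-w_\xi(r(x),0)\bigr)^+ .$$
This is nondecreasing in $e$, as is $\ell_\xi(e,x)$ for $x\ge T$. Hence $X\ge Y$ by (2), and $\Lambda\le\Lambda^\circ$.

Now suppose that the striping is not vertical. Choose $r\ge2$ with $b:=\kappa(r)>\kappa(r-1)$. Let all packets have size
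$$S=1+\#\{i<r:\ \kappa(i)=b\}.$$
Let $N=M+1$, let $A_m$ equal $M-r$ or $M+1$ with equal probability, and let the $G_j$ be i.i.d. uniform on $(T-2\delta,\,2T-2\delta)$.

If $A_m=M+1$, then $e_m=0$ and $W_m=1$. Otherwise $e_m=r-W_{m-1}$ and $W_m=0$. Thus $f_1(r)=\frac12$, $f(r)=f(r-1)=\frac14$, and $f_k=f$ for $k\ge2$.

A packet ends at least $\delta$ into a frame, so the next one is released after the last column of that frame has started. No frame therefore serves two packets. Slots $1,\dots,r-1$ include at least $S$ slots in columns $1,\dots,b$. So a packet that is ready at the start of a frame ends in the same column, at most $b$, whether $e=r$ or $e=r-1$. Hence $w_\xi(r,0)=w_\xi(r-1,0)$, and (13) becomes
$$EL_n^\circ-EL_n=\frac14\,E\sum_{m\in\mathcal C}\bigl[w_{\xi_{m+1}}(r,x_{m+1})-w_{\xi_{m+1}}(r-1,x_{m+1})\bigr]. \tag{17}$$
Every bracket is nonnegative. For $2\le j\le n-2$, we bound the contribution of the frame $m$ in which packet $j$ ends.

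With probability $\frac14$, the two frames following the end of packet $j-1$ are full. Packet $j$ is then ready at the start of the next open frame and ends in a column $i\le b$. Measured from the start of frame $m+1$, the release of packet $j+1$ is uniform on $((i-2)\delta,\,(i-2)\delta+T)$. It falls in $((b-2)\delta,\,(b-1)\delta)$ with probability $\delta/T$. In that case $m\in\mathcal C$, and packet $j+1$ ends with column $b$ if $e=r$, but at least $\delta$ later if $e=r-1$.

The times $G_{j+1},G_{j+2},\dots$ are independent of these events, so we may average the bracket over them. Let $\varphi(y)$ be the average of $v(\eta,y)$, where $\eta$ is the job consisting of packets $j+2,\dots,n$. Then $\varphi(y+T)=\varphi(y)+1$. Suppose that packet $j+1$ ends at time $\tau$, measured from the start of frame $m+1$. Packet $j+2$ uses only later frames, so the independent model needs on average
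$$\frac1T\int_{\tau+T-2\delta}^{\tau+2T-2\delta}\varphi(y)\,dy=\text{const}+\frac{\tau}{T}$$
frames in total. The averaged bracket is therefore at least $\delta/T$.

Substituting in (17) gives $EL_n^\circ-EL_n\ge(n-3)\delta^2/(16T^2)$. By (5), $EL_n\le2n(S+2)$. Hence $\Lambda>\Lambda^\circ$. ∎

### 4.4 Sharpness of the Bounds

**Theorem 4.** *Fix $u\in(0,1)$. Over the scenarios of Section 2 with this $u$ and with $\Lambda^\circ>0$, the infimum of $\Lambda/\Lambda^\circ$ is $u$ and the supremum is $1+u(1-u)$. Both are approached with Poisson traffic, one-slot secondary packets and constant contention times. The infimum is approached under every striping. For the supremum, the frame structure and striping may vary.*

*Proof.* For the infimum, take $S_P=N=HM$ and $\lambda_p=-(\ln u)/H$, with $H$ a positive integer. Any arrival fills the buffer. A frame is entirely empty if the last $H$ values of $A_m$, including its own, are zero, and it is full otherwise. So the stationary probability of an open frame is $u$, and $u_k=u^{k/H}$ for $k\le H$.

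Take $S_j=1$ and $G_j=(J+1)T-\delta$. Every packet is sent in column 1, and exactly $J$ frames are then skipped. Thus $EZ=n+(n-1)U(J)$ and $EZ^\circ=n+(n-1)Ju$. By (5),
$$\frac{\Lambda}{\Lambda^\circ}=\frac{1+Ju}{1+U(J)} .$$
Letting $H\to\infty$ and then $J\to\infty$ gives $u$.

For the supremum, take one row of $M\ge2$ columns with $\kappa(r)=r$. Let $S_P=N=2M-1$, $\lambda_p=-\ln u$, $S_j=1$ and $G_j=T$. Frames are open independently with probability $u$. An open frame has one empty slot if it follows a full frame, and $M$ empty slots otherwise. Both models restart after every full frame, so $T\Lambda$ and $T\Lambda^\circ$ are the long-run fractions of frames that carry a packet.

In the true system, the $i$-th frame of a run of open frames carries a packet in column $i$, for every $i\le M$. An open frame without a packet must therefore follow $M$ open frames, and $T\Lambda\ge u-u^{M+1}$.

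In the independent model, $f(M)=u^2$ and $f(1)=u(1-u)$. A frame with one empty slot is useless if the previous frame carried a packet. So $y=T\Lambda^\circ$ satisfies $y\le u^2+u(1-u)(1-y)$, that is, $y\le u/(1+u(1-u))$. Hence
$$\Lambda/\Lambda^\circ\ge(1-u^M)\bigl(1+u(1-u)\bigr),$$
and we let $M\to\infty$. ∎

These examples use very large primary packets. At critical load, independence can overestimate the throughput by an unbounded factor even when the arrival law is fixed.

**Theorem 5.** *Fix the frame structure, the striping, and an arrival law with mean $M$ and variance $\sigma^2\in(0,\infty)$. There are constants $c,C>0$, independent of $N$, such that*
$$c\sqrt u\ \le\ \inf\frac{\Lambda}{\Lambda^\circ}\ \le\ C\sqrt u ,$$
*where the infimum is over the secondary sequences of Section 2 with $\Lambda^\circ>0$. Moreover, $u\to0$ as $N\to\infty$.*

*Proof.* Put $R_k=\sum_{i\le k}(A_i-M)$, and let $O_m=(W_{m-1}+A_m-N)^+$ be the overflow. By (1),
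$$e_m=W_m-W_{m-1}+M-A_m+O_m .$$
So the stationary mean overflow equals the stationary mean of $e_m$, which is at most $Mu$. By monotonicity, $EO_m\le Mu$ also when $W_0=0$. The backlog $W_J$ is at most its infinite-buffer version, which has the law of $\max_{0\le k\le J}R_k$ [12]. Doob's inequality gives $EW_J\le2\sigma\sqrt J$.

Summing the displayed identity gives $E\sum_{m\le J}e_m\le2\sigma\sqrt J+MuJ$ and $\sum_{m\le J}e_m\ge(-R_J)^+$. Since $e_m/M\le\mathbf 1\{e_m>0\}\le e_m$,
$$c_1\sqrt J\le E(-R_J)^+/M\le U(J)\le2\sigma\sqrt J+MuJ. \tag{18}$$
Here $c_1>0$ exists because $E(-R_J)^+/\sqrt J$ is positive and tends to $\sigma/\sqrt{2\pi}$.

For a deterministic job, put $z=EZ^\circ=u\,EL^\circ$. Then $n\le\sum S_j\le Mz$, and $\sum J_j\le n+EL^\circ\le(M+1)z/u$. By (5), (18) and the Cauchy–Schwarz inequality,
$$\frac{EL}{EL^\circ}=\frac{EZ}{z}\le M+M(M+1)+\frac{2\sigma(M+1)}{\sqrt u}.$$
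Averaging the resulting bound on $EL$ over jobs proves the lower bound.

For the upper bound, take $S_j=1$ and $G_j=(J+1)T$ with $J=\lceil1/u\rceil$. Each contention covers $J$ whole frames, so $EZ\ge(n-1)c_1/\sqrt u$. By (5), $EZ^\circ\le n+n(J+1)u\le4n$. Hence $\Lambda/\Lambda^\circ\le4\sqrt u/c_1$.

Finally, $u\le u_k\le P(W_k=0)$ by (2). As $N\to\infty$, the last probability tends to $P(\max_{i\le k}R_i\le0)$. This tends to zero as $k\to\infty$, because a nondegenerate mean-zero random walk is unbounded above. ∎

## 5 Numerical Results

We first apply Theorem 1 to the setting of [1] with DL to UL ratio $13/12$. We take 30 subchannels, 26 DL symbols and two symbols per slot, so $M=390$. With $S_P=10$, a frame holds 39 primary packets.

A frame can be full only if, for some $k\ge1$, the last $k$ frames brought at least $39k$ packets. Let $\lambda_p<39$ and $I=39\ln(39/\lambda_p)-39+\lambda_p$. Bounding each Poisson tail by a geometric series and using Stirling's lower bound for the factorial, we obtain
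$$\left|\frac{\Lambda}{\Lambda^\circ}-1\right|\le1-u\le\frac{1}{(1-\lambda_p/39)\sqrt{78\pi}\,(\exp(I)-1)}. \tag{19}$$
The values in Table 2 hold for every striping, buffer size, secondary packet size and number of secondary users.

**Table 2. Bound (19) on the relative effect of the dependency, rounded up**

| $\lambda_p$ (packets/frame) | 10 | 20 | 25 | 30 |
|---|---|---|---|---|
| Bound | $3.1\times10^{-12}$ | $1.2\times10^{-4}$ | $0.0066$ | $0.12$ |

The accuracy comparison in [1] is made at $\lambda_p=25$. At that load, the dependency changes the throughput of our model by less than 0.7%. This indicates that the improvement reported there comes almost entirely from the other refinements.

Next we give an exact example in which the dependency helps under horizontal striping. Take two rows and two columns, Poisson traffic with $S_P=N=6$ and $\lambda_p=\ln2$, and $S_j=2$, $G_j=T-\delta$. Then $f(0)=\frac12$ and $f(2)=f(4)=\frac14$. At the start of a frame, the current packet is *ready*, *late* (released at time $\delta$), or *half* sent. Table 3 gives the next state.

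**Table 3. State transitions (a star marks a completed packet)**

| State | $e=0$ | $e=2$ | $e=4$ |
|---|---|---|---|
| ready | ready | late\* | ready\* |
| late | ready | half | late\* |
| half | half | ready\* | ready\* |

With independent frames, the stationary probabilities of the three states are $\frac23$, $\frac29$ and $\frac19$. So $T\Lambda^\circ=\frac12-\frac29\cdot\frac14=\frac49$. In the true system, $e=2$ occurs only after a full frame, so it never meets a late packet. Every open frame then completes a packet, and $T\Lambda=\frac12$. The dependency raises the throughput by the factor $9/8$.

## 6 Conclusion

We compared a cognitive WLAN that uses the empty DL slots of a buffered WiMAX cell with the same WLAN on independent frames. For i.i.d. primary arrivals and a fixed filling order, the ratio of the saturation throughputs has the sharp limits $u$ and $1+u(1-u)$. The dependency can thus remove almost all of the throughput, but it can add at most a quarter. It acts only through contentions longer than a UL subframe, and vertical striping is the one filling order under which it never helps.

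The proofs rely on regeneration at open frames. They do not cover correlated primary arrivals or the joint use of UL and DL opportunities in [3]. For horizontal striping alone, the largest possible gain lies between $9/8$ and $5/4$, and we have not determined it.
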